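# Probe and Trade: Optimal Dynamic Regret for Constrained Bandits without Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$-armed bandits whose costs and long-term constraint are chosen by an oblivious adversary. Si Salem (2026) states dynamic regret $\tilde O(\min\{\sqrt{P_TT},V_T^{1/3}T^{2/3}\})$ and violation $\tilde O(\sqrt T)$ for a policy tuned with the path length $P_T$, the cost variation $V_T$ and the Slater margin $\rho$. We give a policy that knows none of these quantities. With high probability its regret is
$$\tilde O\Big(\rho^{-1}\sqrt{nT\,(1+\min\{P_T,\;V_T+W_T\})}\Big),$$
where $W_T$ is the variation of the constraints. Its cumulative violation never exceeds $\tilde O(n/\rho)$ and is negative from round $\tilde O(n/\rho^2)$ onward. Up to logarithmic factors, the path-length bound and both violation bounds are optimal in every parameter. We also show that no guarantee in terms of $V_T$ alone is possible.

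## 1 Introduction

In a constrained multi-armed bandit (MAB) problem, each pull returns a cost and a constraint value, such as the energy used in excess of an allowance. The learner wants a small total cost and a non-positive total constraint value. When the environment drifts, the natural benchmark is the best feasible decision of each round.

The main theorem of Si Salem (2026) treats this problem when the amount of drift and the feasibility margin are known. For unknown drift, the rate stated there worsens from $\sqrt{P_TT}$ to $\sqrt{P_T}\,T^{2/3}$. Without constraints, M. Zhang (2026) recently showed that the optimal switching regret can be reached without tuning.

That result cannot simply be applied to a Lagrangian. The multiplier reacts to the learner's actions, so the Lagrangian losses are not oblivious, and against adaptive losses such a guarantee is impossible in general (Marinov and Zimmert, 2021). We get around this obstacle and obtain the following results.

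- **Optimal regret without tuning.** One policy, given only $n$, $T$ and a confidence level, has regret $\tilde O(\sqrt{nT(1+P)}/\rho)$ against every feasible sequence of path length $P$. This holds for all $P$ at once, with high probability.
- **No long-run violation.** The violation falls from $\tilde O(\sqrt T)$ to $\tilde O(n/\rho)$ at all times, and is negative after an initial period.
- **A corrected and faster variation bound.** The $V_T$ part of the earlier theorem fails when the constraints move freely. Once their variation is counted, the rate is a square root. It improves on $V_T^{1/3}T^{2/3}$ already for a fixed constraint.
- **Lower bounds.** The factor $\sqrt n/\rho$ in the path-length bound is necessary, as are the size and duration of the initial violation.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the policy and the main theorem, and Section 5 the analysis. Full proofs of the lemmas and lower bounds are in the appendix.

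| Paper | Must know | Regret | Violation |
|---|---|---|---|
| *Unconstrained, $S$ segments* | | | |
| Auer et al. (2002) | $S$ | $\sqrt{nST}$ | N/A |
| M. Zhang (2026) | nothing | $\sqrt{nST}$ | N/A |
| *Constrained* | | | |
| Si Salem (2026), Thm. 1 | $P_T,V_T,\rho$ | $\min\{\sqrt{P_TT},V_T^{1/3}T^{2/3}\}$ | $\sqrt T$ |
| Si Salem (2026), Thm. 2 | $\rho$ | $\min\{\sqrt{P_T}T^{2/3},V_T^{1/3}T^{7/9}\}$ | $\sqrt T$ |
| **Theorem 1** | nothing | $\rho^{-1}\sqrt{nT(1+\min\{P_T,V_T+W_T\})}$ | $n/\rho$, then negative |

*Table 1. Bounds up to logarithms. All policies know $n$ and $T$. The rows of Si Salem are as stated there and hide powers of $n/\rho$. See Proposition 2 regarding their $V_T$ terms.*

## 2 Related Work

**Online optimization with constraints.** Under adversarial constraints, one cannot compete with a comparator that is feasible only on average (Mannor et al., 2009). Comparators feasible in every round admit $\tilde O(\sqrt T)$ static guarantees with full information (Neely and Yu, 2017; Yu et al., 2026). Removing violation by keeping a safety margin goes back to Mahdavi et al. (2012).

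**Non-stationary MAB.** Auer et al. (2002) obtain the optimal switching regret with tuning. The rate $V^{1/3}T^{2/3}$ of Besbes et al. (2014) concerns drifting means observed with noise. Wei et al. (2016) show that square-root rates appear when the noise vanishes. Qian and Wei (2026) use negative regret to pay for exploration.

We take our overall architecture from M. Zhang (2026). It has a main learner shielded from all tests, randomized tests on dyadic intervals, and a learning rate that doubles once the tests have earned enough credit. Our Lemma 6 adapts that paper's regret-witness argument.

**Non-stationary MAB with constraints.** Besides Si Salem (2026), Deng et al. (2022) obtain $T^{3/4}$-type dynamic rates in a kernel model. Castiglioni et al. (2023) and Bernasconi et al. (2024) handle an unknown Slater margin, and compete with a fraction of the optimum when constraints are adversarial. Stradi et al. (2026) bound static regret in terms of the corruption of the constraints.

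**Tools.** Our primal update uses implicit exploration (Neu, 2015). Our dual update combines coin betting (Orabona and Pál, 2016), sums of learners on dyadic intervals (Z. Zhang et al., 2023), and the constraint reduction of Cutkosky and Orabona (2018) and Cutkosky (2020). Betting on the level crossings of a path comes from game-theoretic probability (Vovk, 2007; Takeuchi et al., 2008).

Two things are new here. Our dual update makes it possible to swap one constrained learner for another on any interval, for a fee of about the square root of its length. We then show that betting still collects an advantage after these fees are paid.

## 3 Problem Statement

There are $n\ge2$ arms and $T\ge2$ rounds. In round $t$ the learner pulls $a_t$ and sees only $f_t(a_t)$ and $g_t(a_t)$. We extend $f_t$ and $g_t$ linearly to the simplex $\Delta_n$. The two assumptions below are those of Si Salem (2026).

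**Assumption 1.** The vectors $f_t\in[0,1]^n$ and $g_t\in[-1,1]^n$ are fixed before play begins.

**Assumption 2.** Some $x^\circ\in\Delta_n$ and $\rho\in(0,1]$ satisfy $g_t(x^\circ)\le-\rho$ for all $t$.

**Comparators and performance metrics.** A sequence $u\in\Delta_n^T$ is *feasible* if $g_t(u_t)\le0$ for all $t$. Let $x^\star$ be a feasible sequence of least total cost, with ties broken toward the smallest path length. Regret and violation are
$$\mathfrak R_T=\mathbb E\sum_{t=1}^T\big(f_t(a_t)-f_t(x_t^\star)\big),\qquad \mathfrak V_T=\mathbb E\sum_{t=1}^Tg_t(a_t).$$

**Regularity measures.** Put
$$P(u)=\sum_{t<T}\|u_{t+1}-u_t\|_1,\quad V_T=\sum_{t<T}\|f_{t+1}-f_t\|_\infty,\quad W_T=\sum_{t<T}\|g_{t+1}-g_t\|_\infty,$$
and $P_T=P(x^\star)$. Let $\nu_t=\|f_{t+1}-f_t\|_\infty+\|g_{t+1}-g_t\|_\infty$. An interval $J$ is *calm* for $u$ if
$$\sum_{t:\,t,t+1\in J}\|u_{t+1}-u_t\|_1\le1\qquad\text{or}\qquad\sum_{t:\,t,t+1\in J}\nu_t\le1.$$
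Subintervals of a calm interval are calm. Let $S(u)$ be the least number of calm intervals that partition $[T]$. Cutting greedily gives
$$S(u)\le1+\min\{P(u),\,V_T+W_T\}.\tag{1}$$

**Fundamental limits.** The next two propositions are proved in Appendix E.

**Proposition 1.** *Let $n\ge5$ and $m=\lfloor(n-1)/2\rfloor$, and let $S$ be an integer with $1\le S\le T/n$. Consider any policy, even one that knows $S$ and $\rho$.*

*(a) If $\mathfrak V_T\le\sqrt{mST}/32$ on all instances with margin $\rho$ and $P_T\le2(S-1)$, then on one of them $\mathfrak R_T\ge\min\{T/16,\ \sqrt{mST}/(64\rho)\}$.*

*(b) If $\rho\le1/16$ and $T\le m/(2048\rho^2)$, then $\mathfrak V_T\ge\rho T$ on some instance with margin $\rho$.*

*(c) On some instance with $\rho=1$, $W_T=0$ and $V_T\le2S$, we have $\mathfrak R_T=\Omega(\sqrt{nST})$.*

Part (a) also shows that Assumption 2 cannot be dropped. Part (c) is essentially due to Wei et al. (2016). The larger bound of Besbes et al. (2014) does not apply here, because $V_T$ measures the realized costs and not their means.

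**Proposition 2.** *For $n=3$ and every policy, some instance with $\rho=1$ and $V_T=0$ has $3\mathfrak R_T+2\mathfrak V_T\ge T$.*

When $V_T=0$, Theorem 1 of Si Salem (2026) uses a tuning independent of $P_T$ and asserts that both metrics are $\tilde O(\sqrt T)$. Proposition 2 therefore refutes its $V_T$ part. The proof there holds a comparator fixed over a batch of rounds, during which it may stop being feasible.

## 4 The BCPT Policy

Our policy, *Bandit Constrained Probe-and-Trade*, runs a slow reference learner and occasionally compares it with short-lived learners called probes. When a probe does better, the policy shifts probability to it. The resulting savings pay for a faster reference.

**Conventions.** Set $\iota=C_0\log(nT/\delta)$ for a sufficiently large absolute constant $C_0$. The letter $C$ denotes absolute constants that do not depend on $C_0$. Thus $\iota$ exceeds any such constant, and $\iota\ge2(\log_2T+1)$.

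A *dyadic interval* is a set $\{k2^j+1,\dots,(k+1)2^j\}\subseteq[T]$. There are at most $2T$ of them. Every interval is a disjoint union of dyadic intervals, at most two of each length.

### 4.1 The Base Learner

The learner $\mathcal L(\eta,\kappa)$ has a step size $\eta\in[\frac1{2nT},\frac1{n+1}]$ and a cost weight $\kappa\in[0,1]$. Its state changes only in the rounds in which it is *updated*.

**Dual step.** At its $k$-th update the learner extracts a *residual* $z_k$ from the observed constraint value. For each dyadic $J$ it keeps two accounts,
$$A_k^{J,\pm}=\frac1{4T}\prod_{j\in J,\,j<k}\Big(1\pm\frac{z_j}{2\sqrt{|J|}}\Big),\qquad\text{and sets}\qquad\tilde\lambda_k=\sum_{J\ni k}\frac{A_k^{J,+}-A_k^{J,-}}{2\sqrt{|J|}}.$$
The multiplier $\lambda_k$ is $\tilde\lambda_k$ clipped to $[0,1]$. On observing the constraint value $g$, the learner sets
$$z_k=\begin{cases}0&\text{if }(\tilde\lambda_k>1,\ g>0)\text{ or }(\tilde\lambda_k<0,\ g<0),\\ g&\text{otherwise,}\end{cases}\qquad v_k=(g-z_k)_+.$$

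**Primal step.** The learner stores the last values $\hat f(a),\hat g(a)$ seen for each arm in its own updates, initially zero. Let $\hat x$ minimize $\kappa\hat f(x)+(\hat g(x))_+$ over $\Delta_n$. There are $n+1$ options: option $i\ge1$ pulls arm $i$, and option $0$ pulls an arm drawn from $\hat x$.

The learner keeps a distribution $q$ over the options, initially uniform. In an update it draws $i\sim q$, pulls the resulting arm $a$, and forms
$$Y=\frac{1+\kappa f_t(a)+\lambda g_t(a)}3\in[0,1],\qquad\hat b=\frac{Y}{q_i+\eta}\,e_i.$$
The new $q$ is the KL projection of $(q_je^{-\eta\hat b_j})_j$ onto the distributions whose entries are all at least $\eta$.

**Surrogate cost.** In round $t$, let $x_t=q_0\hat x+(q_1,\dots,q_n)$ be the learner's distribution over arms. Let $z_t(a)$ and $v_t(a)$ be the values its dual step would produce on observing $g_t(a)$. Define
$$c_t=\kappa f_t(x_t)+\mathbb E_{a\sim x_t}v_t(a)\in[0,2],\qquad\zeta_t=\mathbb E_{a\sim x_t}z_t(a).$$
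Since $g\le z+v$ and $v\ge0$,
$$\kappa f_t(x_t)+s\,g_t(x_t)\le c_t+s\,\zeta_t\qquad\text{for }s\in\{0,1\}.\tag{2}$$

### 4.2 Probes and Traders

Superscript $0$ denotes the reference learner. A *probe* is a pair $\pi=(I,\sigma)$, where $I$ is dyadic and $\sigma$ is a power of two with $\iota^2\sqrt{n|I|}\le\sigma\le|I|/2$. Its parameters are
$$\theta=\frac{n|I|}{\sigma^2},\qquad\eta=\frac\sigma{n|I|},\qquad H=\iota^4\sigma,\qquad h_k=\frac{2^{k+1}}\theta\quad(k\ge0).$$
Its *fee* for an interval $J$ is
$$\phi(J)=\iota^2\psi_\theta(J),\qquad\text{where}\quad\psi_\theta(J)=\sqrt{\theta^{-2}+|J|/\theta}.$$
Let $K$ be the number of indices $k$ with $h_k\le H/4$. Direct substitution gives
$$\tfrac1T\le\theta\le\iota^{-4},\quad\theta|I|\ge8,\quad\tfrac{|I|}\theta\le\tfrac{\sigma^2}2,\quad h_0\le\sigma,\quad\phi(I)\le\iota^2\sigma,\quad1\le K\le\iota.\tag{3}$$

**Score.** A selected probe starts at the first round of $I$ with a fresh $\mathcal L(\eta,\kappa)$ and a score $D=0$. The score changes only as follows.

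- When the reference is updated, $D$ rises by $h_0$ with probability $\theta\,(\kappa f_t(a_t)+v_t^0(a_t))$.
- When the probe's learner is updated, $D$ falls by $h_0$ with probability $\frac12(\kappa f_t(a_t)+v_t^\pi(a_t))$.

Write $D(J)$ for the change in the score during $J$.

**Traders.** At scale $k$, cut the probe's life into consecutive *legs*. A leg $J$ ends as soon as $D(J)=\pm h_k$, and is called up or down accordingly. Group the legs into consecutive pairs.

Each scale $k<K$ has two traders. The first trades on the first leg of every pair. The second trades on the second leg whenever the first leg was up.

Each trader starts with capital $\theta\sigma$. A trader that enters a leg $J$ with capital $\omega$ holds the *stake* $\omega/H$ throughout $J$. When $J$ ends, its capital becomes
$$\omega\Big(1+\frac{D(J)-\phi(J)}H\Big).\tag{4}$$
By (3), this factor lies in $[\frac12,\frac32]$.

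**Stopping.** The probe *succeeds*, and stops, as soon as some trader's capital reaches $\sigma$. It also stops when $D\le-3\iota^7\sigma$, when $I$ ends, or when the current epoch ends.

While the probe is alive, its *weight* $w_t^\pi$ is $\theta$ plus the stakes of its traders. At other times $w_t^\pi=0$. At most $\iota^2/4$ probes are alive at once, and each has weight at most $(1+2\iota)\iota^{-4}$. Hence $\sum_\pi w_t^\pi\le\frac12$.

### 4.3 The Full Policy

A *saver* plays in blocks of lengths $4^jn$ for $j=1,2,\dots$. In block $j$ it updates a fresh $\mathcal L(2^{-j}/n,0)$ in every round, with the multiplier frozen at $1$. Its purpose is to build a reserve of negative violation.

> **Algorithm 1: BCPT.** Input: $n,T,\delta$. Set $\kappa=1$ and $B=B_0:=\lceil\iota^7\sqrt{nT}\rceil$. Repeat until round $T$:
>
> 1. **Saving phase.** Run a fresh saver until its constraint values sum to at most $-10B$, but for no more than $B/\kappa$ rounds. If it misses this target, set $\kappa\leftarrow\kappa/2$ and $B\leftarrow B_0$, and repeat Step 1.
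> 2. **Epoch.** Let $t_0$ be the next round. Start a fresh reference $\mathcal L(B/(\iota^2nT),\kappa)$. Select each probe $(I,\sigma)$ with $I\subseteq[t_0,T]$ independently, with probability $\min\{1,\gamma\sigma\}$, where $\gamma=B/(\iota^{10}nT)$. In each round toss a fair coin.
>    - On heads, update the reference.
>    - On tails, do exactly one of the following. For each live probe $\pi$, update its learner with probability $2\theta$, or draw $a_t\sim x_t^\pi$ without an update with probability $2(w_t^\pi-\theta)$. With the remaining probability, draw $a_t\sim x_t^0$ without an update.
>
>    Let $Z$ be the sum of $\sigma$ over the epoch's successful probes, and $G$ the sum of $g_t(a_t)$ over the epoch so far. The epoch is *completed* as soon as $Z+G_+\ge8B$.
> 3. Set $B\leftarrow2B$.

An epoch can start only if $10B\le T$, so the reference's step size is admissible.

**Theorem 1.** *Let $\delta\in(0,1)$. Under Assumptions 1 and 2, with probability at least $1-\delta$, BCPT satisfies both of the following.*

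*(i) For every feasible sequence $u$,*
$$\sum_{t=1}^T\big(f_t(a_t)-f_t(u_t)\big)\le\frac{\iota^{14}}\rho\sqrt{nT\,S(u)}.$$

*(ii) For every $t\le T$, the sum $\sum_{\tau\le t}g_\tau(a_\tau)$ is at most $\iota^4n/\rho$. It is at most $-\iota^4n/\rho$ if $t\ge4\iota^4n/\rho^2$.*

*In particular, with $\delta=1/T$,*
$$\mathfrak R_T=\tilde O\Big(\rho^{-1}\sqrt{nT(1+\min\{P_T,V_T+W_T\})}\Big),\qquad\mathfrak V_T=\tilde O(n/\rho),$$
*and $\mathfrak V_T\le0$ whenever $T\ge4\iota^4n/\rho^2$.*

## 5 Formal Analysis

"With high probability" (w.h.p.) means outside an event of probability at most $(nT)^Ce^{-\iota}$. This is preserved by union bounds over polynomially many events, and the final failure probability is at most $\delta$ when $C_0$ is large. Statements about a phase or an epoch are conditional on the history at its start.

### 5.1 Supporting Lemmas

**Lemma 1 (Dual step).** *Feed any $g_1,\dots,g_m\in[-1,1]$, with $m\le T$, to the dual step. Then $\sum_{k\le m}v_k\le1+\sum_{k\le m}\lambda_kg_k$, and $|\sum_{k\in J}z_k|\le C\iota\sqrt{|J|}$ for every interval $J\subseteq[m]$.*

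*Proof sketch.* Clipping keeps the total of all accounts below $T+1$, whereas a large residual sum would make one account exceed it. See Appendix B.1.

A learner *runs at rate $\theta$* if, in each round of its life, it is updated with conditional probability $\theta$. Its life may end at a stopping time. The reference runs at rate $\frac12$, a probe's learner at rate $\theta$, and a saver's learner at rate $1$. Write $\Psi_t=\kappa f_t+\lambda_tg_t$, where $\lambda_t$ is the learner's multiplier in round $t$.

**Lemma 2 (Primal step).** *Let $\mathcal L(\eta,\kappa)$ run at rate $\theta$, with any predictable multipliers in $[0,1]$. W.h.p., for every interval $J$ in its life, both*
$$\max_{x\in\Delta_n}\sum_{t\in J}\big(\Psi_t(x_t)-\Psi_t(x)\big)\qquad\text{and}\qquad\sum_{t\in J}\big(\Psi_t(x_t)-\kappa f_t(u_t)\big)$$
*are at most $C\iota\big(\frac1{\theta\eta}+\eta n|J|\big)$. The second bound holds for every feasible $u$ for which $J$ is calm.*

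*Proof sketch.* Mirror descent has small regret against every option on every interval. The arms cover comparators with short paths, and option $0$ covers slowly varying environments. See Appendix B.2.

**Lemma 3 (Base learner).** *Let $\mathcal L(\eta,\kappa)$ run at rate $\theta$, with its own dual step. W.h.p.:*

*(a) $|\sum_{t\in J}\zeta_t|\le C\iota^{3/2}\psi_\theta(J)$ for every interval $J$ in its life.*

*(b) If $u$ is feasible and an initial segment $J$ of its life splits into at most $S$ calm intervals, then*
$$\sum_{t\in J}\big(c_t-\kappa f_t(u_t)\big)\le\iota^2\Big(\frac S{\theta\eta}+\eta n|J|\Big).$$

*Proof sketch.* Combine Lemmas 1 and 2 with concentration. See Appendix B.3.

**Lemma 4 (Fees cover the constraint).** *For a probe $\pi$ and $s\in\{0,1\}$, let $y_t^\pi=(c_t^0+s\zeta_t^0)-(c_t^\pi+s\zeta_t^\pi)$. W.h.p., every interval $J$ in the probe's life satisfies*
$$\Big|\sum_{t\in J}y_t^\pi-D(J)\Big|\le\phi(J),\tag{5}$$
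*and moreover*
$$\sum_tw_t^\pi y_t^\pi\ge\sigma\,\mathbf 1\{\pi\text{ succeeds}\}-4\iota^7\theta\sigma.\tag{6}$$

*Proof sketch.* The fee absorbs the sampling error and the residuals of both learners. A trader's gain in capital therefore understates its true gain. See Appendix C.1.

**Lemma 5 (Trading despite fees).** *W.h.p., a probe whose score reaches $\iota^6\sigma$ succeeds.*

*Proof sketch.* The quadratic variation of the score is small at the finest scale and large at the coarsest. It can grow that much across scales only if some trader profits. See Appendix C.2.

For the next two lemmas, fix a feasible $u$ and an epoch $\mathcal E$. Put $S=S(u)$ and
$$\Gamma=\iota^{12}\sqrt{nTS},\qquad R(J)=\sum_{t\in J}\big(c_t^0-\kappa f_t(u_t)\big).$$

**Lemma 6 (Regret of the reference).** *W.h.p., $R(\mathcal E)\le\Gamma+B$.*

*Proof sketch.* For large $B$ this follows from Lemma 3. For small $B$, a larger regret would have produced enough successful probes to end the epoch earlier. See Appendix D.1.

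**Lemma 7 (One epoch).** *W.h.p.,*
$$\kappa\sum_{t\in\mathcal E}\big(f_t(a_t)-f_t(u_t)\big)\le\Gamma+3B-8B\,\mathbf 1\{\mathcal E\text{ is completed}\}.$$

*Proof sketch.* Sum (6) over the probes and apply Lemma 6. See Appendix D.2.

**Lemma 8 (Saver).** *Let $E=\iota^3n/\rho$. W.h.p., for every $k$, the first $k$ constraint values of a saver sum to at most $E-\rho k/2$.*

*Proof sketch.* Apply Lemma 2 against $x^\circ$. See Appendix D.3.

### 5.2 Proof of Theorem 1

For each $S\in[T]$, the feasible sequences with $S(u)\le S$ form a compact set. Choose a cheapest one whenever this set is non-empty. It suffices to prove (i) for these at most $T$ deterministic sequences. We work on the event that Lemma 7 holds for all of them in all epochs, and that Lemma 8 holds in all saving phases.

Note that
$$T\ge n/\rho^2\quad\Longrightarrow\quad B_0\ge\iota^7n/\rho=\iota^4E.\tag{7}$$

**Violation.** During an epoch, $G\le8B+1$. So a successful saving phase, together with any initial part of the following epoch, contributes at most $-2B+1\le-B_0$.

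The $j$-th failed phase lasts at least $2^j$ rounds. Hence, by any time $t$, at most $\iota$ saving phases have failed or are unfinished. Each contributes at most $E$, so the violation is at most $\iota E$.

Now let $t\ge4\iota^4n/\rho^2$. If some saving phase has succeeded, the violation is at most $\iota E-B_0\le-\iota E$, by (7). Otherwise all $t$ rounds lie in failed or unfinished phases, and it is at most $\iota E-\rho t/2\le-\iota E$. This proves (ii).

**Regret.** If $T<n/\rho^2$, the bound in (i) exceeds $T$. So assume $T\ge n/\rho^2$.

If $\kappa\le\rho/22$, a saver that runs for $B/\kappa$ rounds collects at most $E-11B\le-10B$, so the phase cannot fail. Thus $\kappa>\rho/44$ at all times. The values of $\kappa$ that are used satisfy $\sum1/\kappa\le88/\rho$.

Fix one such value. The budgets used with it are $B_e=2^eB_0$ for $e=0,\dots,r$, where $r\le\log_2T$. Each has one saving phase, whose regret multiplied by $\kappa$ is at most $B_e$, and at most one epoch. For $e<r$ that epoch is completed. By Lemma 7, $\kappa$ times the regret over all these rounds is at most
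$$(r+1)\Gamma+4\sum_{e\le r}B_e-8\sum_{e<r}B_e=(r+1)\Gamma+4B_0.$$
Dividing by $\kappa$ and summing over its values bounds the total regret by
$$\frac{88}\rho(\iota\Gamma+4B_0)\le\frac{\iota^{14}}\rho\sqrt{nTS(u)}.$$

The statements in expectation follow from (1), because the failure event adds at most $\delta T=1$ to either metric. ∎

## 6 Conclusion

Against an oblivious adversary, constrained bandits admit the optimal path-length regret with no long-run violation, without knowledge of the drift or the Slater margin.

The variation bound is optimal in $n$, $T$ and $V_T+W_T$ up to logarithms, but we do not claim that its dependence on $\rho$ is optimal. Our constants and logarithmic factors are large and unoptimized, so the result concerns rates and we report no experiments. As in Si Salem (2026), violation is a signed sum for a single constraint. A practical version of the policy and an extension to many constraints are left open.

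## References

- Auer, Cesa-Bianchi, Freund and Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bernasconi, Castiglioni and Celli (2024). No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575.
- Besbes, Gur and Zeevi (2014). Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.
- Castiglioni, Celli and Kroer (2023). Online learning under budget and ROI constraints via weak adaptivity. arXiv:2302.01203.
- Cutkosky (2020). Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*.
- Cutkosky and Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
- Deng, Zhou, Ghosh, Gupta and Shroff (2022). Interference constrained beam alignment for time-varying channels via kernelized bandits. *WiOpt*.
- Freedman (1975). On tail probabilities for martingales. *Ann. Probab.*
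- Luo and Schapire (2015). Achieving all with no parameters: AdaNormalHedge. *COLT*.
- Mahdavi, Jin and Yang (2012). Trading regret for efficiency: online convex optimization with long term constraints. *JMLR*.
- Mannor, Tsitsiklis and Yu (2009). Online learning with sample path constraints. *JMLR*.
- Marinov and Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
- Neely and Yu (2017). Online convex optimization with time-varying constraints. arXiv:1702.04783.
- Neu (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- Orabona and Pál (2016). Coin betting and parameter-free online learning. *NeurIPS*.
- Qian and Wei (2026). Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418.
- Si Salem (2026). Bandits in flux: adversarial constraints in dynamic environments. arXiv:2601.19867.
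- Stradi, Kalupahana, Castiglioni, Marchesi and Gatti (2026). Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543.
- Takeuchi, Kumon and Takemura (2008). Multistep Bayesian strategy in coin-tossing games and its application to asset trading games in continuous time. arXiv:0802.4311.
- Vovk (2007). Continuous-time trading and emergence of volatility. arXiv:0712.1483.
- Wei, Hong and Lu (2016). Tracking the best expert in non-stationary stochastic environments. *NeurIPS*.
- Yu, Lee and Lee (2026). Constrained online convex optimization without Slater's condition. arXiv:2606.31480.
- M. Zhang (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
- Z. Zhang, Cutkosky and Paschalidis (2023). Unconstrained dynamic regret via sparse coding. arXiv:2301.13349.

# Technical Appendix

## A Standard Preliminaries

Let $(X_t)$ be adapted, and let $\mathbb E_t$ denote expectation given the past before round $t$. Each of the following bounds fails with probability at most $2e^{-\iota}$.

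**(F)** Suppose $|X_t|\le C$, and $X_t\ne0$ with conditional probability at most $2\theta$. Then for a fixed interval $J$,
$$\Big|\sum_{t\in J}(X_t-\mathbb E_tX_t)\Big|\le C\iota\sqrt{1+\theta|J|}=C\iota\,\theta\,\psi_\theta(J).$$
This is Freedman's (1975) inequality with total variance at most $C\theta|J|$.

**(U)** If $X_t\in[0,b]$ and $\sum\mathbb E_tX_t\le\mu$ surely, then $\sum X_t\le2\mu+b\iota$.

**(L)** If the $X_t\in[0,b]$ are independent with total mean $\mu$, then $\sum X_t\ge\mu/2-b\iota$.

The last two follow from Markov's inequality, using $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. When a life ends at a stopping time, we set $X_t=0$ afterwards and take a union bound over all deterministic intervals.

We also use the following consequence of the AM–GM inequality, valid for $\eta\le1$:
$$\psi_\theta(J)\le\frac1\theta+\sqrt{\frac{|J|}\theta}\le\frac2{\theta\eta}+\eta|J|.\tag{8}$$

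## B The Base Learner

### B.1 Proof of Lemma 1

We first check that $\tilde\lambda_kz_k+v_k\le\lambda_kg_k$.

- If $\tilde\lambda_k>1$ and $g_k>0$, both sides equal $g_k$.
- If $\tilde\lambda_k<0$ and $g_k<0$, both sides vanish.
- Otherwise $z_k=g_k$, $v_k=0$ and $(\tilde\lambda_k-\lambda_k)g_k\le0$.

Let $A_k$ be the total of all accounts. The accounts are positive, $A_1\le1$, and $A_{k+1}-A_k=\tilde\lambda_kz_k$. Therefore
$$A_{m+1}+\sum_{k\le m}v_k\le1+\sum_{k\le m}\lambda_kg_k\le2T.$$
This gives the first claim. It also gives $\prod_{k\in J}(1\pm z_k/(2\sqrt{|J|}))\le8T^2$ for every dyadic $J\subseteq[m]$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$\Big|\sum_{k\in J}z_k\Big|\le2\sqrt{|J|}\,\big(\log(8T^2)+\tfrac14\big).$$
For a general interval, sum this over its dyadic pieces. There are at most two of each length, so the sum is geometric. ∎

### B.2 Proof of Lemma 2

**Regret against an option.** Let $\xi_t$ indicate an update, and put $\hat b_t=0$ when $\xi_t=0$. Let $o_{t,i}\in\Delta_n$ be the distribution played by option $i$, and put $b_{t,i}=(1+\Psi_t(o_{t,i}))/3\in[0,1]$.

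Fix $i$ and let $r=(1-(n+1)\eta)e_i+\eta\mathbf 1$. The one-step inequality for entropic mirror descent with non-negative losses reads
$$\langle q_t-r,\hat b_t\rangle\le\frac{\mathrm{KL}(r\|q_t)-\mathrm{KL}(r\|q_{t+1})}\eta+\frac\eta2\sum_jq_{t,j}\hat b_{t,j}^2.$$
Here $\mathrm{KL}(r\|q_t)\le\log(1/\eta)\le\iota$, and
$$\langle q_t,\hat b_t\rangle=\xi_tY_t-\eta\|\hat b_t\|_1,\qquad\langle r,\hat b_t\rangle\le\hat b_{t,i}+\eta\|\hat b_t\|_1,\qquad\sum_jq_{t,j}\hat b_{t,j}^2\le\|\hat b_t\|_1.$$
Summing over $J$ gives
$$\sum_J\xi_tY_t\le\frac\iota\eta+\sum_J\hat b_{t,i}+\frac52\eta\sum_J\|\hat b_t\|_1.\tag{9}$$

When option $j$ is drawn, the inequality $e^{x/(1+x)}\le1+x$ with $x=\eta Y_t/q_{t,j}$ gives $e^{\eta\hat b_{t,j}}\le1+\eta Y_t/q_{t,j}$. Hence $\mathbb E_te^{\eta\hat b_{t,j}}\le e^{\eta\theta b_{t,j}}$. By Markov's inequality, w.h.p.,
$$\sum_J\hat b_{t,j}\le\theta\sum_Jb_{t,j}+\frac\iota\eta\qquad\text{for all }j\text{ and }J.$$

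Substitute this into (9) and use $(n+1)\eta\le1$. Then apply (F) to $\xi_tY_t$, whose conditional mean is $\theta(1+\Psi_t(x_t))/3$. With (8), we obtain for all $i$ and $J$
$$\sum_J\big(\Psi_t(x_t)-\Psi_t(o_{t,i})\big)\le\alpha+\beta|J|,\qquad\alpha=\frac{C\iota}{\theta\eta},\quad\beta=C\iota\eta n.\tag{10}$$
Averaging over arms proves the first claim.

**Intervals with a short path.** We decompose $u$ into level sets, as in Luo and Schapire (2015). For an arm $a$ and $y\in[0,1]$, apply (10) to each maximal interval of $\{t\in J:u_{t,a}>y\}$. Then integrate over $y$ and sum over $a$.

The lengths of these intervals integrate to $|J|$. Their number integrates to
$$1+\sum_a\sum_{t,t+1\in J}(u_{t+1,a}-u_{t,a})_+\le\tfrac32.$$
So $\sum_J(\Psi_t(x_t)-\Psi_t(u_t))\le\frac32\alpha+\beta|J|$. Feasibility gives $\Psi_t(u_t)\le\kappa f_t(u_t)$.

**Intervals with small variation.** Let $L=\lceil\iota/(\theta\eta)\rceil$. In each round, each arm's stored values are refreshed with probability at least $\theta\eta$. So w.h.p. they are refreshed in every window of $L$ rounds of the learner's life.

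Let $\varepsilon_t=\|\hat f_t-f_t\|_\infty+\|\hat g_t-g_t\|_\infty\le3$. For $t\in J$ with $t\ge\min J+L$, we have $\varepsilon_t\le\sum_{\tau=t-L}^{t-1}\nu_\tau$. Hence $\sum_J\varepsilon_t\le4L$. By the definition of $\hat x_t$ and the feasibility of $u_t$,
$$\Psi_t(\hat x_t)\le\kappa f_t(\hat x_t)+(g_t(\hat x_t))_+\le\kappa f_t(u_t)+2\varepsilon_t.$$
Combining this with (10) for $i=0$ finishes the proof. ∎

### B.3 Proof of Lemma 3

(a) By (U), $J$ contains at most $2\theta|J|+\iota$ updates. They are consecutive on the learner's own clock, so Lemma 1 gives
$$\Big|\sum_J\xi_tz_t(a_t)\Big|\le C\iota^{3/2}\sqrt{1+\theta|J|}.$$
The summands have conditional mean $\theta\zeta_t$. Apply (F) and divide by $\theta$.

(b) Let $X_t=\xi_t(v_t(a_t)-\lambda_tg_t(a_t))$, so that $\mathbb E_tX_t=\theta(c_t-\Psi_t(x_t))$. On an initial segment, Lemma 1 gives $\sum_JX_t\le1$. By (F),
$$\sum_J\big(c_t-\Psi_t(x_t)\big)\le C\iota\,\psi_\theta(J).$$
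Apply (8), and add the second bound of Lemma 2 over the calm pieces. ∎

## C Probes and Traders

### C.1 Proof of Lemma 4

The increment of $D/h_0$ lies in $\{0,\pm1\}$. It is non-zero with conditional probability at most $2\theta$, and its conditional mean is $\theta(c_t^0-c_t^\pi)/2$. So (F) gives
$$\Big|D(J)-\sum_J(c_t^0-c_t^\pi)\Big|\le C\iota\,\psi_\theta(J).$$
Since $\psi_{1/2}\le\psi_\theta$, Lemma 3(a) bounds both residual sums by $C\iota^{3/2}\psi_\theta(J)$. This proves (5).

To prove (6), split the weight into its parts. The final score is at least $-3\iota^7\sigma-h_0$. By (5) and (3), the constant part $\theta$ of the weight contributes at least $-\theta\sigma(3\iota^7+1+\iota^2)$.

On a finished leg $J$, a stake $\omega/H$ contributes at least $(\omega/H)(D(J)-\phi(J))$. By (4), this is the change in the trader's capital. On an unfinished leg, $D(J)\ge-H/4$ and $\phi(J)\le H/4$, so the stake contributes at least $-\omega/2$.

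Each trader therefore contributes at least $-\theta\sigma$ in total. A trader whose capital reaches $\sigma$ has no unfinished leg, and contributes at least $\sigma-\theta\sigma$. There are at most $2\iota$ traders, and $1+\iota^2+2\iota\le\iota^7$. ∎

### C.2 Proof of Lemma 5

By (U) and (3), w.h.p. the score moves at most $4\theta|I|+\iota\le\iota\theta|I|$ times. The rest of the proof is deterministic.

Suppose that the score reaches $\iota^6\sigma=\iota^2H$ and that the probe does not succeed. We have $H/4<h_K\le H/2$. Let $A$ be the largest multiple of $h_K$ not exceeding $\iota^2H$, so that $A\ge\iota^2H/2$. Stop the score at its first visit to $A$. At that moment a leg of scale $K$ ends.

A leg of scale $k+1$ consists of some up-down or down-up pairs of scale $k$, followed by one up-up or down-down pair. So at the stopping moment a pair also ends at every scale below $K$.

Let $N_k$ be the number of legs of scale $k$, and put $Q_k=h_k^2N_k$. Since $N_k\le\iota\theta|I|$, (3) gives
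$$Q_0\le2\iota\sigma^2\le H^2,\qquad\sum_{\text{legs }J\text{ of scale }k}\phi(J)^2\le\iota^4(\iota+1)\frac{|I|}\theta\le\frac{H^2}{\iota^2}.\tag{11}$$

**Growth across scales gives winning legs.** Fix $k<K$. Let $n_{++},n_{+-},n_{-+},n_{--}$ count the four kinds of pairs. For the two traders, the numbers of up legs traded minus down legs traded are
$$M_1=n_{++}+n_{+-}-n_{-+}-n_{--},\qquad M_2=n_{++}-n_{+-}.$$
We have $N_{k+1}=n_{++}+n_{--}$, and $n_{++}\ge n_{--}$ because $A>0$. Hence
$$4N_{k+1}-N_k=2M_1+4M_2-4(n_{++}-n_{--})\le2M_1+4M_2.\tag{12}$$

**Bounded capital limits the winning legs.** Neither trader has multiplied its capital by $1/\theta$, and $1/\theta\le e^\iota$. Apply $\log(1+x)\ge x-x^2$ to the factors in (4). With (11) and Cauchy–Schwarz, for $i=1,2$,
$$\iota\ge\frac{h_kM_i}H-\frac{\sqrt{N_k}}\iota-\frac{2Q_k}{H^2}-\frac2{\iota^2}.$$
Multiplying by $h_kH$ and using $H\sqrt{Q_k}\le(Q_k+H^2)/2$ gives
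$$h_k^2M_i\le2\iota h_kH+\frac{Q_k+H^2}{2\iota}+\frac{2h_k}HQ_k.$$

**Contradiction.** Since $Q_{k+1}-Q_k=h_k^2(4N_{k+1}-N_k)$, inequality (12) yields
$$Q_{k+1}\le\Big(1+\frac3\iota+\frac{12h_k}H\Big)Q_k+12\iota h_kH+\frac{3H^2}\iota.$$
We have $K\le\iota$ and $\sum_{k<K}h_k\le H/2$. Iterating gives $Q_K\le e^9(4+6\iota)H^2$.

On the other hand, $N_K\ge A/h_K$, so $Q_K\ge h_KA\ge\iota^2H^2/8$. These two bounds are incompatible for large $\iota$. ∎

## D Epochs and Saving Phases

### D.1 Proof of Lemma 6

If $B>\iota^5\sqrt{nTS}$, Lemma 3(b) gives $R(\mathcal E)\le2\iota^4nTS/B+B\le\Gamma+B$. So assume $B\le\iota^5\sqrt{nTS}$.

Draw the fair coins and the reference's internal randomness for all of $[t_0,T]$, and let the reference continue virtually after the epoch ends. By Assumption 1, its trajectory depends only on this randomness. Thus $R(\cdot)$ is defined on all of $[t_0,T]$ and is independent of which probes are selected.

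**Witnesses.** Fix $t\in[t_0,T]$. Partition $[t_0,t]$ into at most $\iota S$ calm dyadic intervals $I_j'$. Let $I_j$ maximize $R$ among the dyadic subintervals of $I_j'$, including $I_j'$ itself.

Call $j$ *large* if $R(I_j)\ge4\iota^8\sqrt{n|I_j'|}$. For large $j$, let $\sigma_j$ be the power of two with
$$2\iota^6\sigma_j\le R(I_j)<4\iota^6\sigma_j.$$
Then $\sigma_j\ge\iota^2\sqrt{n|I_j|}$. Also $\sigma_j\le|I_j|/2$, because $R(I_j)\le2|I_j|$. So $(I_j,\sigma_j)$ is a probe, which we call a *witness*. By Cauchy–Schwarz,
$$R([t_0,t])\le4\iota^8\sqrt{\iota nTS}+4\iota^6\sum_{j\text{ large}}\sigma_j.\tag{13}$$

**Many witnesses are selected.** Condition on the reference's randomness, for this step only. The total of $\sigma_j$ over the selected witnesses has mean
$$\mu=\sum_{j\text{ large}}\min\{\sigma_j,\gamma\sigma_j^2\}.$$
A witness whose selection is uncertain has $\sigma_j<1/\gamma\le B/\iota^4$, since $B\ge B_0$. Applying (L) to these witnesses shows that w.h.p. the selected total is at least $\mu/2-B$. We take a union bound over $t$.

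**Selected witnesses succeed.** Suppose that $t\in\mathcal E$, and that the events of Lemmas 3–5 hold for all probes. Let $(I,\sigma)$ be a selected witness, and let $J$ be an initial segment of its life.

The set $I\setminus J$ is a union of at most $\log_2T\le\iota/2$ disjoint dyadic intervals. By the maximality of $R(I)$,
$$R(J)\ge R(I)-\tfrac\iota2R(I)\ge-2\iota^7\sigma.$$
The interval $J$ is calm, and $1/(\theta\eta)=\eta n|I|=\sigma$. So Lemma 3(b) and (5) with $s=0$ give
$$D(J)\ge R(J)-3\iota^2\sigma>-3\iota^7\sigma.$$
The probe is therefore never stopped for a low score. If it lives to the end of $I$, then $D(I)\ge2\iota^6\sigma-3\iota^2\sigma\ge\iota^6\sigma$, and Lemma 5 applies. In every case it has succeeded by round $t$.

**Conclusion.** The lemma is trivial if $|\mathcal E|=1$. Otherwise let $t$ be the second-to-last round of $\mathcal E$. At that time $Z<8B$, so $\mu\le18B$.

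Separate the witnesses with $\gamma\sigma_j\ge1$ from the others, and apply Cauchy–Schwarz to the latter:
$$\sum_{j\text{ large}}\sigma_j\le\mu+\sqrt{\iota S\mu/\gamma}\le18B+\sqrt{18\iota^{11}nTS}.$$
Substitute this into (13) and add at most $2$ for the last round. We get $R(\mathcal E)\le C\iota^{23/2}\sqrt{nTS}\le\Gamma$. ∎

### D.2 Proof of Lemma 7

Given the past, $a_t$ has law $(1-\sum_\pi w_t^\pi)x_t^0+\sum_\pi w_t^\pi x_t^\pi$. By (2) and (F), for $s\in\{0,1\}$,
$$\kappa\sum_{\mathcal E}\big(f_t(a_t)-f_t(u_t)\big)+sG\le R(\mathcal E)+\Big[s\sum_{\mathcal E}\zeta_t^0+C\iota\sqrt T\Big]-\sum_\pi\sum_tw_t^\pi y_t^\pi.$$
By Lemma 3(a), the bracket is at most $B$. By (6), the final double sum is at least $Z-\Lambda$, where $\Lambda$ is the total of $4\iota^7\theta\sigma=4\iota^7n|I|/\sigma$ over the selected probes.

There are at most $\iota^2/4$ pairs $(|I|,\sigma)$. Each contributes to $\mathbb E\Lambda$ at most
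$$\frac T{|I|}\cdot\gamma\sigma\cdot\frac{4\iota^7n|I|}\sigma=\frac{4B}{\iota^3}.$$
So $\mathbb E\Lambda\le B/\iota$. Each single term of $\Lambda$ is at most $4\iota^5\sqrt{nT}\le4B/\iota^2$. By (U), w.h.p. $\Lambda\le6B/\iota\le B$.

Now use Lemma 6 and take $s=\mathbf 1\{G>0\}$:
$$\kappa\sum_{\mathcal E}\big(f_t(a_t)-f_t(u_t)\big)\le\Gamma+3B-(Z+G_+).$$
The quantity $Z+G_+$ is non-negative, and it is at least $8B$ in a completed epoch. ∎

### D.3 Proof of Lemma 8

In block $j$, apply Lemma 2 with $\theta=1$, $\Psi_t=g_t$ and $x=x^\circ$, and then apply (F). Every initial segment $J$ of the block satisfies
$$\sum_Jg_t(a_t)\le-\rho|J|+C\iota2^jn.$$
If block $j\ge2$ begins within the first $k$ rounds, then $2^jn\le2\sqrt{nk}$. Summing over blocks, the first $k$ values total at most
$$-\rho k+C\iota\big(n+\sqrt{nk}\big)\le-\frac{\rho k}2+\frac{C\iota^2n}\rho\le E-\frac{\rho k}2.\qquad∎$$

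## E Lower Bounds

Each construction draws an instance at random before play. A bound on the average then holds for some fixed instance. Bars denote averages over the instance.

### E.1 Proof of Proposition 1

**A hidden pair.** We adapt the change-of-measure argument of Auer et al. (2002). Form $m\ge2$ pairs of arms, and hide one pair uniformly at random for a block of $L$ rounds. In each round, the two hidden arms receive opposite fair signs. Every other paired arm receives an independent sign of mean $\epsilon$. Unpaired arms are deterministic.

We claim that if $\epsilon^2L\le m/8$, the hidden pair is pulled at most $3L/4$ times in expectation.

Let $N_j$ count the pulls of pair $j$. Let $\mathbb P_j$ be the law of the observations when pair $j$ is hidden, and $\mathbb P_0$ their law when no pair is hidden. Only one sign is seen per round, so $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\epsilon^2\,\mathbb E_0N_j$. By the inequalities of Pinsker and Jensen,
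$$\frac1m\sum_j\mathbb E_jN_j\le\frac Lm+L\sqrt{\frac{\epsilon^2L}{2m}}\le\frac{3L}4.$$

**(a)** Use $S$ independent blocks, each of length at most $2T/S$, and take $\epsilon=\frac14\sqrt{mS/T}$. A paired arm has cost $0$ and constraint value equal to its sign. An unpaired arm has cost $1$ and constraint value $-\rho$.

The even mixture of the hidden pair is feasible in every round and costs nothing. So $P_T\le2(S-1)$, and the regret equals the number of pulls of unpaired arms. By the claim,
$$\bar{\mathfrak V}_T\ge\epsilon\big(T/4-\bar{\mathfrak R}_T\big)-\rho\,\bar{\mathfrak R}_T.$$
The hypothesis gives $\bar{\mathfrak V}_T\le\epsilon T/8$. Hence
$$\bar{\mathfrak R}_T\ge\frac{\epsilon T}{8(\epsilon+\rho)}\ge\frac1{16}\min\Big\{T,\frac{\epsilon T}\rho\Big\}.$$

**(b)** Use a single block with $\epsilon=16\rho$ and zero costs. A paired arm has constraint value $-\rho+\frac12\,\mathrm{sign}$, and an unpaired arm has value $1$.

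The even mixture of the hidden pair has value $-\rho$ in every round. Every pull outside that pair has mean at least $7\rho$. By the claim, $\bar{\mathfrak V}_T\ge-\rho T+8\rho\cdot T/4=\rho T$.

**(c)** Take $g_t\equiv-1$. By default, arm $1$ costs $\frac12$ and every other arm costs $1$. Use $S$ blocks of length $L=\lfloor T/S\rfloor\ge n$. In each block, mark $\lfloor L/\ell\rfloor$ disjoint windows of length $\ell=\lfloor\sqrt{nL}\rfloor$.

A *cell* is a window together with an arm other than $1$. A block has $N\ge\max\{4,\ell/4\}$ cells. Set the cost to $0$ in one uniformly random cell of each block. Then $V_T\le2S$.

Fix the policy's randomness and the earlier blocks, and run the policy on a block with default costs. Its first $\lfloor N/2\rfloor$ pulls outside arm $1$ touch at most half of the cells. So with probability at least $\frac12$ they miss the chosen cell. In that case the policy either makes $\lfloor N/2\rfloor$ pulls of cost $1$ or never pulls the chosen cell.

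The expected regret in each block is therefore at least $\frac14\min\{\lfloor N/2\rfloor,\ell\}=\Omega(\sqrt{nL})$. Summing over the blocks proves the claim. ∎

### E.2 Proof of Proposition 2

Let $f_t=(0,0,1)$. Independently in each round, let $g_t$ be $(0,1,-1)$ or $(1,0,-1)$ with equal probability. Then $V_T=0$, arm $3$ has margin $1$, and $x^\star$ has cost $0$.

The regret is the number of pulls of arm $3$. Any other pull has expected constraint value $\frac12$. Therefore
$$\bar{\mathfrak V}_T=\tfrac12\big(T-\bar{\mathfrak R}_T\big)-\bar{\mathfrak R}_T,$$
which is $3\bar{\mathfrak R}_T+2\bar{\mathfrak V}_T=T$. ∎
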